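# MINTY VARIATIONAL PRINCIPLE AND MORSE–SARD PROPERTY FOR SET-VALUED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Crespi, Ginchev and Rocca proved a Minty variational principle for pseudoconvex set-valued functions ordered by a polyhedral cone. We ask whether strict convexity of the values can replace polyhedrality of the cone. We consider pseudoconvex functions $F(x)=\{f(x,p)\mid p\in P\}$ in a finite-dimensional space $Y$, with $P$ compact and $f$ of class $C^2$ in $x$, and we use finite Dini derivatives. For such functions with strictly convex values, the principle for weak minimizers holds for every ordering cone with nonempty interior if and only if $\dim Y\le4$. When the normalized extreme directions of the polar cone form a closed set $E$, the principle is equivalent to a Morse–Sard property on $E$ for differences of convex functions. Without strict convexity it holds if $E$ has zero length and fails if $E$ has Hausdorff dimension greater than one. For the last statement we show that every Borel subset of $\mathbb R^n$ of Hausdorff dimension greater than $k$ has a $C^\infty$ image with interior points in $\mathbb R^k$.

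**Key words:** *set-valued variational inequalities, Minty variational principle, d.c. functions, Morse–Sard theorem, Hausdorff dimension*

**Mathematics Subject Classification:** *49J53, 49J52, 47J20, 26B25, 28A78*

## 1 Introduction

The *Minty variational principle* (MVP, for short) goes back to [14]. It says that a solution $x^0$ of the *variational inequality* (VI, for short)

$$f'(x)(x^0-x)\le0,\quad x\in K,$$

minimizes the differentiable function $f$ on the convex set $K$. Vector versions need some convexity. They were obtained by Giannessi [8] for convex functions, by Yang, Yang and Teo [20] for pseudoconvex ones, and in [2] for nonsmooth functions and more general cones.

Crespi, Ginchev and Rocca [3] considered a *set-valued function* (svf, for short) $F:K\rightsquigarrow Y$ and an ordering cone $C\subset Y$. Their inequality, the W-VI, looks at $F(x)$ only at its *support points*, where an extreme direction $\xi$ of the polar cone attains its minimum $\phi_\xi(x)$. They prove the MVP when the functions $\phi_\xi$ are pseudoconvex and radially lower semicontinuous and $C$ is polyhedral [3, Theorem 4.12]. Other cones are left open there. In later work, Crespi, Hamel and Schrage [4] again use finitely many scalarizations. Crespi, Rocca and Schrage [5, Theorem 3.1] admit any cone with nonempty interior, but require the scalarizations to be both pseudoconvex and pseudoconcave along rays. Convex svf are treated in [5] and [6].

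For a differentiable single-valued function the shape of the cone plays no role. Suppose now that $F$ is swept out by smooth vector functions,

$$F(x)=\{f(x,p)\mid p\in P\},\tag{1.1}$$

as in vector optimization with an uncertain parameter [11]. Suppose also that the values are strictly convex, so that every direction $\xi$ selects a single point, just as for a vector function. *Does the MVP for pseudoconvex $F$ then hold for every ordering cone?*

For compact $P$ and $f$ of class $C^2$ in $x$, the answer is yes when $\dim Y\le4$ and no when $\dim Y\ge5$ (Corollary 4.5). It is yes in every finite dimension if the dependence on $p$ is also smooth (Theorem 4.2). Neither positive result assumes pseudoconcavity or polyhedrality.

The reason for the threshold is Theorem 3.5. Let $E$ be the set of normalized extreme directions, and assume it closed. For the svf (1.1), the MVP fails exactly when the values on $E$ of some difference of convex functions fill an interval. Under strict convexity, it fails exactly when the *critical* values on $E$ of some difference of $C^1$ convex functions fill an interval. Section 4 draws the consequences of the second criterion. Section 5 treats the first, whose threshold is Hausdorff dimension one. This rests on Theorem 5.1, a $C^\infty$ version in Euclidean spaces of the theorem of Keleti, Máthé and Zindulka [12] on Lipschitz images.

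## 2 Preliminaries

Throughout, $K$ is a convex subset of a real linear space, $Y$ is a finite-dimensional Euclidean space, and $C\ne Y$ is a closed convex cone in $Y$ with nonempty interior. Its positive polar cone is $C'\subset Y^*$. We fix $e\in\operatorname{int}C$ and put

$$A=\{\xi\in Y^*\mid\langle\xi,e\rangle=1\},\qquad\Gamma=C'\cap A,\qquad E=\operatorname{extd}C'\cap\Gamma .$$

The base $\Gamma$ is compact and convex, and $E$ is the Borel set of its extreme points. Gradients of functions on $A$ are taken within $A$. We write $\dim_H$ for Hausdorff dimension and $\mathcal H^1$ for one-dimensional Hausdorff measure. Intervals are nondegenerate.

All svf have nonempty compact values. For $\xi\in Y^*$ let

$$\phi_\xi(x)=\min_{y\in F(x)}\langle\xi,y\rangle,\qquad F_\xi(x)=\{y\in F(x)\mid\langle\xi,y\rangle=\phi_\xi(x)\}.$$

The lower Dini derivative of a scalar function $\phi$ is $\phi'_-(x,d)=\liminf_{t\to0^+}(\phi(x+td)-\phi(x))/t$.

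**Definition 2.1 ([3]).** A point $x^0\in K$ is a *set w-minimizer* of $F$ if no $x\in K$ satisfies $F(x^0)\subset F(x)+\operatorname{int}C$. It is a *set W-minimizer* if for each $x\in K$ there is $\xi\in E$ with $\phi_\xi(x^0)\le\phi_\xi(x)$.

The second property implies the first.

**Definition 2.2 ([3]).** The svf $F$ is *$C$-pseudoconvex* if, for $\xi\in E$ and $x^1,x^2\in K$, the inequality $\phi_\xi(x^2)<\phi_\xi(x^1)$ implies $(\phi_\xi)'_-(x^1,x^2-x^1)<0$.

For $y\in F(x)$, the Dini derivative $F'(x,y;d)$ consists of the limits in $Y$ of sequences $(y^k-y)/t_k$ with $t_k\to0^+$ and $y^k\in F(x+t_kd)$. The point $x^0$ solves the W-VI if

$$\exists\,\xi\in E:\ \exists\,y\in F_\xi(x):\ \exists\,z\in F'(x,y;x^0-x):\ \langle\xi,z\rangle\le0,\qquad x\in K.\tag{2.1}$$

**Remark 2.3.** This is the *finite* W-VI, (4.4) in [3]. That paper also admits infinite elements $v_\infty$, with $\langle\xi,v_\infty\rangle=0$ when $\langle\xi,v\rangle=0$. They must be excluded here, and [3, Theorem 4.12] should be read in its finite form.

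Indeed, let $C=\mathbb R^2_+$, and for $x\in[0,1]$ let $F(x)$ be the unit disc centred at $(-x,-x)$. Take $\xi=(1,0)$ and $y\in F_\xi(x)$. The points $y+t(x,x)+(1-\cos\sqrt t,\sin\sqrt t)$ of $F(x-tx)$ give difference quotients tending to $(0,1)_\infty$. So $x^0=0$ would be a solution, although it is not a set w-minimizer.

**Definition 2.4.** The svf $F$ is a *smooth family* if it has the form (1.1), where $P$ is a compact metric space and the following holds. For every segment $x(t)=x^0+t(x^1-x^0)$ in $K$, the map $(t,p)\mapsto f(x(t),p)$ and its first two derivatives in $t$ are continuous on $[0,1]\times P$.

We denote by $\mathcal S$ the class of all smooth families, on all convex sets $K$. The subclass $\mathcal U$ consists of those with *unique support points*: $F_\xi(x)$ is a singleton for all $\xi\in E$ and $x\in K$.

We call a compact convex set *strictly convex* if every nonzero linear functional has exactly one minimizer on it. Equivalently, its support function is differentiable away from the origin. Smooth families with strictly convex values belong to $\mathcal U$.

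Once a segment is fixed we write $f(t,p)$ and $\phi(\xi,t)$ for $f(x(t),p)$ and $\phi_\xi(x(t))$. The function $\phi$ is jointly continuous. By Danskin's theorem [7] it has the one-sided derivatives

$$\partial_t^+\phi(\xi,t)=\min_p\langle\xi,\partial_tf(t,p)\rangle,\qquad\partial_t^-\phi(\xi,t)=\max_p\langle\xi,\partial_tf(t,p)\rangle,\tag{2.2}$$

where $p$ runs over the parameters with $f(t,p)\in F_\xi(x(t))$. The two may differ even in $\mathcal U$, since one point may come from two parameters with different velocities.

**Proposition 2.5.** *For $F\in\mathcal S$, the point $x^0$ solves (2.1) if and only if*

$$\exists\,\xi\in E:\ (\phi_\xi)'_-(x,x^0-x)\le0,\qquad x\in K.\tag{2.3}$$

*Proof.* If $y\in F_\xi(x)$ and $z\in F'(x,y;x^0-x)$, the definitions give $(\phi_\xi)'_-(x,x^0-x)\le\langle\xi,z\rangle$. Conversely, apply the first formula in (2.2) at $t=0$ to the segment from $x$ to $x^0$. For a minimizing $p$, take $y=f(0,p)$ and $z=\partial_tf(0,p)$. □

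**Definition 2.6.** Given $C$, we say that *the MVP holds* in a class of svf if, for every $C$-pseudoconvex $F$ in the class, every solution of (2.1) is a set w-minimizer and, in case $E$ is closed, a set W-minimizer.

In all the counterexamples below the solution is not even a set w-minimizer.

A function on $\mathbb R^n$ is *d.c.* if it is the difference of two finite convex functions. A map is d.c. if its coordinates are. Such maps are locally Lipschitz. By Hartman [10], $C^2$ maps and compositions of d.c. maps are d.c. We use two further known results. The first is due to Landis and is proved in full in [15].

**Theorem 2.7 ([15]).** *If $\psi$ is d.c. on $\mathbb R^2$, then its values at the points where it has Fréchet derivative zero form a Lebesgue null set.*

**Theorem 2.8 ([1]).** *Let $Z\subset\mathbb R^n$ be compact, $u:Z\to\mathbb R$, and $G:Z\to\mathbb R^n$ continuous. Assume that $u(z')\ge u(z)+\langle G(z),z'-z\rangle$ on $Z\times Z$, with equality only if $G(z')=G(z)$. Then $u$ has a convex $C^1$ extension to $\mathbb R^n$ with gradient $G$ on $Z$.*

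These hypotheses hold, with $G=\nabla u$, when $u$ is a finite convex function differentiable at every point of $Z$. Indeed, its gradient is continuous on $Z$, and equality makes $G(z)$ a subgradient at $z'$.

## 3 Set-valued VI and d.c. Functions

Smoothness alone does not give the MVP. The next example also shows that [3, Theorem 4.12] does not extend to arbitrary cones.

**Example 3.1.** Let $C=\{y\in\mathbb R^3\mid y_3\ge(y_1^2+y_2^2)^{1/2}\}$ and $K=[0,2\pi]$. Let $F(x)$ be the segment of a helicoid given by

$$f(x,p)=(p\sin x,\,-p\cos x,\,-x),\qquad p\in[0,1].$$

For $\xi=(\cos\theta,\sin\theta,1)$ we have $\phi_\xi(x)=-x+\min\{0,\sin(x-\theta)\}$. Its right derivative is negative everywhere, so $F$ is $C$-pseudoconvex. Its left derivative vanishes at $x=\theta$, so $x^0=0$ solves (2.3). Yet $F(0)=F(2\pi)+(0,0,2\pi)$, and $x^0$ is not a set w-minimizer.

Here some scalarization has a kink at every $x$. For a smooth family and a segment in $K$ we therefore introduce the set

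$$T=\{t\in(0,1)\mid\partial_t^+\phi(\xi,t)<\partial_t^-\phi(\xi,t)\ \text{for some }\xi\in E\}.$$

The first lemma isolates the argument of [3, Theorem 4.12].

**Lemma 3.2.** *Let $F\in\mathcal S$ be $C$-pseudoconvex, and suppose that for no segment of $K$ does $T$ contain an interval. Then every solution $x^0$ of (2.1) is a set w-minimizer, and a set W-minimizer if $E$ is closed.*

*Proof.* If either conclusion fails, there is $x^1\in K$ with $\phi_\xi(x^1)<\phi_\xi(x^0)$ for all $\xi\in\operatorname{cl}E$. Consider the segment from $x^0$ to $x^1$. By continuity and compactness there is $\delta\in(0,1)$ such that $\phi(\xi,1)<\phi(\xi,t)$ for all $\xi\in E$ and $0<t<\delta$. Pseudoconvexity gives $\partial_t^+\phi(\xi,t)<0$ for all these $\xi$ and $t$. On the other hand, (2.3) at $x(t)$ provides $\xi\in E$ with $-t\,\partial_t^-\phi(\xi,t)\le0$. Hence $(0,\delta)\subset T$. □

The next lemma shows that the time of a kink is a d.c. function of the direction. The idea of covering the singular points of a convex function by d.c. graphs is due to Zajíček [21].

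**Lemma 3.3.** *Let $F\in\mathcal S$ and fix a segment. There are countably many pairs of convex functions $u_i,v_i:A\to\mathbb R$ and relatively closed sets $Z_i\subset E$ such that*

$$T\subset\bigcup_i\,(u_i-v_i)(Z_i).\tag{3.1}$$

*If $F\in\mathcal U$, then $u_i$ and $v_i$ are differentiable, with equal gradients, at every point of $Z_i$.*

*Proof.* Let $\Omega\supset\Gamma$ be an open ball of $A$. The Hessians of the functions $(\xi,t)\mapsto\langle\xi,f(t,p)\rangle$ are bounded on $\Omega\times[0,1]$, uniformly in $p$. Hence, for large $M$,

$$H(\xi,t)=M(\|\xi\|^2+t^2)-\phi(\xi,t)$$

is a maximum of convex functions, and so is convex on $\Omega\times[0,1]$. Consequently each function

$$h_a(\xi)=\min_{0\le t\le1}\big(H(\xi,t)-at\big),\qquad a\in\mathbb R,$$

is convex on $\Omega$. For rationals $a<b$, let $Z_{a,b}$ be the set of $\xi\in E$ for which the minima defining $h_a(\xi)$ and $h_b(\xi)$ are attained at a common point $t$. This set is closed in $E$, and the common point is

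$$t=\frac{h_a(\xi)-h_b(\xi)}{b-a}.\tag{3.2}$$

If $t\in T$, then for some $\xi\in E$ the subdifferential of $H(\xi,\cdot)$ at $t$ contains two rationals $a<b$. Thus $\xi\in Z_{a,b}$ and (3.2) holds. This gives (3.1) with the pairs $h_a/(b-a)$, $h_b/(b-a)$. We replace them by finite convex functions on $A$ that agree with them near $\Gamma$.

Now let $F\in\mathcal U$ and $\xi\in Z_{a,b}$, with $t$ as in (3.2). Since $F_\xi(x(t))$ is a singleton, $H(\cdot,t)$ is differentiable at $\xi$. We have $h_a\le H(\cdot,t)-at$, with equality at $\xi$. So the only subgradient of $h_a$ at $\xi$ is $\nabla_\xi H(\xi,t)$, and $h_a$ is differentiable there with this gradient. The same holds for $h_b$. □

Conversely, every d.c. function is the time of a kink at which the Minty inequality holds. The passage from a convex function to a quadratic family in the proof is the one familiar from the theory of lower-$C^2$ functions [16].

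**Lemma 3.4.** *Let $u,v:A\to\mathbb R$ be convex and $\tau=u-v$.*

$1^0$ *If $\tau(E)$ contains an interval, there is a $C$-pseudoconvex smooth family $F:[0,1]\rightsquigarrow Y$ with convex values for which $x^0=0$ solves (2.1), although*

$$F(t_1)\subset F(t_2)+\operatorname{int}C\qquad\text{whenever }t_1<t_2.\tag{3.3}$$

*The functions $f(\cdot,p)$ are polynomials of degree at most two.*

$2^0$ *If $u,v$ are of class $C^1$ and $\tau(\{\xi\in E\mid\nabla\tau(\xi)=0\})$ contains an interval, then such an $F$ exists with strictly convex values.*

*Proof.* Put $Z=A$ in the first case and $Z=\{\nabla\tau=0\}$ in the second. After rescaling $\tau$ and adding a constant, we may assume $[0,1]\subset\tau(E\cap Z)$. Choose a $C^\infty$ function $\omega\ge0$ on $A$ whose zero set is $Z$. Define

$$g(s,r)=\tfrac12\big(s+\sqrt{s^2+r^2}\big)-(\min\{s,0\})^2 .$$

This function is locally Lipschitz, and is $C^1$ off the origin. Its right derivative in $s$ is positive everywhere, while its left derivative in $s$ vanishes at the origin. Moreover $g(s,r)+s^2$ is convex. Hence so is

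$$G(t,a,r)=g(t-a,r)+2t^2+2a^2=\big[g(t-a,r)+(t-a)^2\big]+(t+a)^2 .$$

$1^0$. The following construction applies to either choice of $Z$. Choose $R$ with $\|\xi\|<R/2$ on $\Gamma$, and let $N=\{\xi\in A\mid\|\xi\|\le R\}$. The points $(t,\tau(\xi),\omega(\xi))$ with $t\in[0,1]$ and $\xi\in N$ form a compact set. On it, $G$ is a maximum of affine functions $c_0+c_1t+c_2a+c_3r$ with $|c_i|\le L$, for some $L$.

For these coefficients $c_2\tau+L(u+v)$ is convex. For a sufficiently large $L'$, all the functions $c_3\omega+L'\|\cdot\|^2$ are convex on $N$. Therefore

$$H(\xi,t)=G(t,\tau(\xi),\omega(\xi))+L(u+v)(\xi)+L'\|\xi\|^2$$

is convex and Lipschitz on $N\times[0,1]$.

Every affine function on $A\times\mathbb R$ has the form $\langle\xi,y\rangle+st$ with $(y,s)\in Y\times\mathbb R$. Let $P$ consist of those $(y,s)$ in a large closed ball which give minorants of $H$ on $N\times[0,1]$. Then $P$ is compact and convex, and $H$ is the maximum of these minorants. Put

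$$f(t,(y,s))=(2t^2-st)\,e-y .$$

This defines a smooth family $F$ with convex values. For $\xi\in N$,

$$\phi_\xi(t)=2t^2-H(\xi,t)=-g\big(t-\tau(\xi),\omega(\xi)\big)-c(\xi),\tag{3.4}$$

where $c=2\tau^2+L(u+v)+L'\|\cdot\|^2$.

Each $\phi_\xi$, $\xi\in\Gamma$, has a negative right derivative. So it is strictly decreasing and pseudoconvex. If a point of $F(t_1)$ lay outside the open convex set $F(t_2)+\operatorname{int}C$, separation would give $\xi\in\Gamma$ with $\phi_\xi(t_1)\le\phi_\xi(t_2)$. This proves (3.3).

Given $t\in(0,1]$, choose $\xi\in E\cap Z$ with $\tau(\xi)=t$. By (3.4) the left derivative of $\phi_\xi$ at $t$ is zero. At $t=0$ condition (2.3) is trivial. So $x^0=0$ solves (2.3), and hence (2.1).

$2^0$. Now $c$ is $C^1$, and (3.4) is differentiable in $\xi$ in the interior of $N$. Off $Z$ this follows from the chain rule, since $\omega\neq0$ there. On $Z$ it holds because $\nabla\tau=\nabla\omega=0$ and $g$ is locally Lipschitz. By homogeneity, $\xi\mapsto\phi_\xi(t)$ is differentiable on the open cone $\Lambda=\{\xi\in Y^*\mid\|\xi\|<R\langle\xi,e\rangle\}$. In particular $F\in\mathcal U$.

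It remains to round off the rest of the boundary. Let $B$ be the closed unit ball of $Y$, and take $\rho$ with $F(t)\subset\operatorname{int}\rho B$ for all $t$. Put

$$\hat F(t)=\bigcup_{0\le q\le1}\Big((1-q^2)\big(F(t)+\rho B\big)+9q\rho\big(\tfrac R2e+B\big)\Big).$$

This is a smooth family of degree at most two in $t$. Its values are convex, because $1-q^2$ is concave and $0\in F(t)+\rho B$. For $\xi\ne0$ set

$$\alpha=\rho\|\xi\|-\phi_\xi(t)\in(0,2\rho\|\xi\|),\qquad\beta=9\rho\big(\|\xi\|-\tfrac R2\langle\xi,e\rangle\big).$$

The scalarization of $\hat F$ is $\hat\phi_\xi(t)=-\alpha\,m(\beta/\alpha)$, where $m(r)=\max_{0\le q\le1}(1-q^2+qr)$. The function $m$ equals $1$ for $r\le0$, equals $1+r^2/4$ on $[0,2]$, and equals $r$ for $r\ge2$. It is therefore $C^1$, and $\hat\phi_\xi(t)$ is differentiable in $\xi$ on $\Lambda$.

Outside $\Lambda$ we have $\beta\ge\frac92\rho\|\xi\|>2\alpha$, so $\hat\phi_\xi(t)=-\beta$ near every such $\xi\ne0$. Thus $\hat F(t)$ is strictly convex. Finally $\beta<0$ on $\Gamma$, where accordingly $\hat\phi_\xi(t)=\phi_\xi(t)-\rho\|\xi\|$. All the properties proved in $1^0$ carry over to $\hat F$. □

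**Theorem 3.5 (MVP for smooth families).** *Let $E$ be closed. Then the following statements hold.*

$1^0$ *(Arbitrary values). The MVP holds in $\mathcal S$ if and only if $\tau(E)$ has empty interior for every d.c. function $\tau$ on $A$.*

$2^0$ *(Unique support points). The MVP holds in $\mathcal U$ if and only if, for all convex $C^1$ functions $u,v$ on $A$, the set*

$$\{u(\xi)-v(\xi)\mid\xi\in E,\ \nabla u(\xi)=\nabla v(\xi)\}$$

*has empty interior. The same criterion applies to smooth families with strictly convex values.*

*Proof.* Necessity is Lemma 3.4. Suppose that the MVP fails for some $F\in\mathcal S$. By Lemma 3.2, the set $T$ of some segment contains an interval. The sets $(u_i-v_i)(Z_i)$ in (3.1) are compact, so one of them contains an interval by Baire's theorem. This proves $1^0$.

If $F\in\mathcal U$, Theorem 2.8 lets us replace $u_i,v_i$ by convex $C^1$ functions with the same values and gradients on $Z_i$. This proves $2^0$. □

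**Remark 3.6.** As in [3], the MVP yields an increasing along rays (IAR, for short) property. Let $x^0$ solve (2.1), let $0\le t_1<t_2$, and let $x^0+t_2d\in K$. By positive homogeneity, $x^0+t_1d$ solves (2.1) on the segment $[x^0+t_1d,x^0+t_2d]$. Our classes are stable under restriction. So whenever the MVP holds and $F$ is a $C$-pseudoconvex member of the class, $F(x^0+t_1d)\not\subset F(x^0+t_2d)+\operatorname{int}C$.

## 4 Set-valued VI and Unique Support Points

From now on $E$ need not be closed. We start with two sufficient conditions.

**Theorem 4.1 (MVP in low dimension).** *Suppose that $E$ is covered by a set of $\sigma$-finite $\mathcal H^1$ measure together with the ranges of countably many d.c. maps $\gamma:\mathbb R^2\to A$. Then the MVP holds in $\mathcal U$. Every cone satisfies this hypothesis when $\dim Y\le4$.*

*Proof.* By Lemmas 3.2 and 3.3 it suffices to show that $\tau(Z)$ is null whenever $\tau$ is d.c. and has derivative zero at each point of $Z\subset E$.

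Let $\gamma$ be one of the given maps. The function $\tau\circ\gamma$ is d.c. Since $\gamma$ is locally Lipschitz, $\tau\circ\gamma$ has derivative zero on $\gamma^{-1}(Z)$. By Theorem 2.7, $\tau(Z\cap\gamma(\mathbb R^2))$ is null.

Next let $S\subset Z$ have finite $\mathcal H^1$ measure, and fix $\varepsilon>0$. Let $S_j$ consist of the $\xi\in S$ such that $|\tau(\eta)-\tau(\xi)|\le\varepsilon\|\eta-\xi\|$ whenever $\|\eta-\xi\|\le1/j$. The sets $S_j$ increase to $S$, and $\tau(S_j)$ has outer measure at most $\varepsilon\mathcal H^1(S)$. Hence $\tau(S)$ is null.

Finally let $\dim Y\le4$. If $\dim\Gamma\le2$, then $E$ lies in an affine image of $\mathbb R^2$. Otherwise $E$ lies in the boundary of a three-dimensional convex body. That boundary is covered by finitely many graphs of convex functions of two variables. □

**Theorem 4.2 (MVP for smooth parameters).** *Let $C$ be arbitrary and let $F\in\mathcal U$ be $C$-pseudoconvex. Suppose that $P$ is a countable union of $C^\infty$ submanifolds $P_i$ of a Euclidean space, and that along every segment $f$ is $C^\infty$ on each $(0,1)\times P_i$. Then every solution of (2.1) is a set w-minimizer, and a set W-minimizer if $E$ is closed.*

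*Proof.* Fix a segment. On $Y^*\times P_i\times P_j\times(0,1)$ define

$$\Phi(\xi,p,q,t)=\langle\xi,f(t,p)-f(t,q)\rangle .$$

The set $N_{ij}=\{\Phi=0,\ \partial_t\Phi\ne0\}$ is a smooth manifold.

Let $t\in T$. By (2.2) there are $\xi\in E$, $p\in P_i$ and $q\in P_j$ such that $f(t,p),f(t,q)\in F_\xi(x(t))$ and $(\xi,p,q,t)\in N_{ij}$. At this point the derivatives of $\Phi$ in $p$ and $q$ vanish, since both parameters are minimizers. The derivative in $\xi$ is $f(t,p)-f(t,q)$, which vanishes because $F\in\mathcal U$. So $t$ is a critical value of the last coordinate function on $N_{ij}$. By Sard's theorem [17], $T$ is null, and Lemma 3.2 applies. □

This covers, for instance, a $C^\infty$ map $f$ with a compact semialgebraic parameter set. Example 3.1 shows that uniqueness of the support points cannot be omitted.

For the negative results we need a standard consequence of Frostman's lemma.

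**Lemma 4.3.** *Let $S\subset\mathbb R^n$ be a Borel set and $0<s<\dim_HS$. There are a nonzero finite measure $\mu$ with compact support $Z\subset S$ and a translate of the dyadic grid with the following properties. Here $\mathcal D_j$, $j\ge1$, denotes the finite family of closed grid cubes of side $2^{-j}$ that meet $Z$.*

$1^0$ *Every ball of radius $r$ has $\mu$-measure at most $r^s$.*

$2^0$ *For each $Q\in\mathcal D_j$ there is a $C^\infty$ function $\chi_Q:\mathbb R^n\to[0,1]$, supported in $\operatorname{int}Q$ and equal to $1$ on $Z\cap Q$. It satisfies $\|\chi_Q\|_{C^l}\le c_l(j^22^j)^l$ for all $l$, with $c_l$ independent of $j$ and $Q$.*

*Proof.* Frostman's lemma [13, Theorem 8.8] gives a nonzero measure with compact support in $S$ satisfying $1^0$. Put $\delta_j=(8nj^22^j)^{-1}$, and translate the grid by a vector uniformly distributed in $[0,1]^n$. A given point is closer than $\delta_j$ to a grid hyperplane of generation $j$ with probability at most $1/(4j^2)$. These probabilities sum to less than $1/2$.

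By Fubini's theorem, for some translate the closed set of points keeping distance at least $\delta_j$ for every $j$ has positive measure. Let $\mu$ be the restriction of the measure to this set. To obtain $\chi_Q$, move the faces of $Q$ inwards by $\delta_j/2$ and mollify the indicator function at scale $\delta_j/4$. □

Each $z\in Z$ lies in the interior of a unique cube $Q_j(z)\in\mathcal D_j$, and all these cubes have positive measure. The next proof is a form of Whitney's construction [19], with the values distributed according to $\mu$ as in [12].

**Theorem 4.4.** *If $\dim_HE>2$, then the MVP fails for some smooth family with strictly convex values.*

*Proof.* Apply Lemma 4.3 to $E\subset A$ with $s>2$. Assign to each cube $Q$ a closed interval $I_Q$ of length $\mu(Q)$. Do this so that the intervals of $\mathcal D_1$ tile $I=[0,\mu(Z)]$ and the intervals of the children of $Q$ tile $I_Q$.

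Let $c_Q$ be the distance between the left endpoints of $I_Q$ and of its parent interval, which is $I$ when $Q\in\mathcal D_1$. Then $c_Q=O(2^{-js})$ for $Q\in\mathcal D_j$. Put

$$\tau=\sum_{j\ge1}\sum_{Q\in\mathcal D_j}c_Q\chi_Q .$$

The supports within one generation are disjoint, so the $j$-th inner sum has $C^2$ norm $O(j^42^{(2-s)j})$. Thus $\tau$ is a $C^2$ function with compact support, and hence a difference of convex $C^1$ functions. On $Z$ each $\chi_Q$ takes only its extreme values $0$ and $1$, so $\nabla\tau=0$ on $Z$.

Every $t\in I$ lies in the intervals of a nested sequence of cubes. These shrink to a point $z\in Z$, and $\tau(z)=\lim_j\min I_{Q_j(z)}=t$. Lemma 3.4, $2^0$, now applies. □

**Corollary 4.5 (The threshold is four).** *Consider either the class $\mathcal U$ or the class of smooth families with strictly convex values.*

$1^0$ *The MVP holds for every ordering cone in $Y$ if and only if $\dim Y\le4$.*

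$2^0$ *For the Lorentz cone in $\mathbb R^m$ it holds if and only if $m\le4$.*

$3^0$ *For the cone of real positive semidefinite $r\times r$ matrices it holds if and only if $r\le3$.*

*Proof.* For the Lorentz cone, $E$ is a sphere of dimension $m-2$. So Theorems 4.1 and 4.4 give $2^0$ and $1^0$. In $3^0$, the set $E=\{zz^\top\mid\|z\|=1\}$ is a manifold of dimension $r-1$. For $r\le3$ it is a $C^\infty$ image of $\mathbb R^2$. The same two theorems apply. □

The Lorentz cone in $\mathbb R^4$ shows that the bound $2$ in Theorem 4.4 cannot be lowered. In the other direction, $\sigma$-finite length in Theorem 4.1 cannot be replaced by any condition $\dim_HE<s$ with $s>1$. The example uses sums of functions of one variable, as in Grinberg [9].

**Example 4.6.** Let $n\ge3$ and $2^{1-n}<r<1/2$. Let $S$ be the Cantor set of the points $(1-r)\sum_{j\ge1}\epsilon_jr^{j-1}$ with $\epsilon_j\in\{0,1\}$. At such a point put $\psi=\sum_j\epsilon_j2^{-nj}$.

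The set $S$ has $2^{j-1}$ gaps of length $(1-2r)r^{j-1}$, and across each of them $\psi$ increases by less than $2^{-nj}$. On each gap take the tent function whose integral is this increment, and take zero elsewhere. The resulting function is continuous, and its total variation is $O\big(\sum_j(2^{n-1}r)^{-j}\big)<\infty$. Since $\psi$ is increasing and $\psi(S)$ is null, the primitive vanishing at $0$ extends $\psi$. This extension is a difference of convex $C^1$ functions, and $\psi'=0$ on $S$.

The function $\tau(z)=\sum_{i=1}^n2^{i-1}\psi(z_i)$ has gradient zero on $S^n$. Expansion in base $2^n$ shows that $\tau(S^n)=[0,1]$. Let $C'\subset\mathbb R^{n+2}$ be generated by

$$E=\{(z,\|z\|^2,1)\mid z\in S^n\}.$$

These points lie on a paraboloid, so all of them are extreme. By Lemma 3.4, $2^0$, the MVP fails in $\mathcal U$. Yet $\dim_HE=n\log2/\log(1/r)$, which is as close to $1$ as we wish when $n$ is large and $r$ is near $2^{1-n}$.

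## 5 Set-valued VI and Hausdorff Dimension

In the class $\mathcal S$ the question is whether some d.c. image of $E$ contains an interval. If $\dim_HE>1$, some Lipschitz image does [12]. This is not enough for Lemma 3.4, and the construction of Theorem 4.4 needs dimension above two. We perturb a linear projection at random instead. The martingale argument for continuity of the density follows the method of Shmerkin and Suomala [18].

We use the projection theorem in the following form [13, Theorem 9.7]. Let $\lambda$ be a finite measure with compact support in $\mathbb R^n$ and

$$I_k(\lambda)=\iint\|z-z'\|^{-k}\,d\lambda(z)\,d\lambda(z')<\infty .$$

Then for almost every orthogonal projection $\ell$ onto a $k$-dimensional subspace, the image measure $\ell_*\lambda$ has a density. The mean over $\ell$ of the squared $L^2$ norm of this density is at most $c(n,k)I_k(\lambda)$.

**Theorem 5.1.** *Let $k\ge1$ be an integer and $S\subset\mathbb R^n$ a Borel set with $\dim_HS>k$. There is a $C^\infty$ map $\tau:\mathbb R^n\to\mathbb R^k$ such that $\tau(S)$ has nonempty interior.*

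*Proof.* Apply Lemma 4.3 with $s>k$, and fix $0<\alpha<s-k$.

*Choice of a projection.* Summation over dyadic annuli gives $I_k(\mu|_Q)\le c\,2^{-j(s-k)}\mu(Q)$ for $Q\in\mathcal D_j$. By the projection theorem there is a linear map $\ell:\mathbb R^n\to\mathbb R^k$ such that every $\ell_*(\mu|_Q)$ has a Borel density $\rho_Q$ and

$$\int\sum_j2^{j\alpha}\rho_{Q_j(z)}(\ell z)\,d\mu(z)=\sum_j2^{j\alpha}\sum_{Q\in\mathcal D_j}\|\rho_Q\|_2^2<\infty .$$

Choose $M$ such that the integrand on the left is at most $M$ on a set of positive measure. Let $\nu$ be the restriction of $\mu$ to that set, and put $b_j=M2^{-j\alpha}$. For $Q\in\mathcal D_j$, the measure $\ell_*(\nu|_Q)$ is dominated by $\ell_*(\mu|_Q)$ and is carried by $\{\rho_Q\le b_j\}$. Hence

$$\ell_*(\nu|_Q)\ \text{has a density bounded by }b_j.\tag{5.1}$$

*The random map.* Let the vectors $U_Q$ be independent and uniformly distributed in $[-1,1]^k$. Put $a_j=2^{-j^2}$ and

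$$\tau_j=\ell+\sum_{i=1}^ja_i\sum_{Q\in\mathcal D_i}\chi_Q\,U_Q,\qquad j\ge0 .$$

For every outcome, the bounds in Lemma 4.3 show that $\tau_j$ converges with all its derivatives to a $C^\infty$ map $\tau$.

Let $\theta_j$ be the continuous density of $\sum_{i>j}a_iV_i$, where the $V_i$ are independent and uniform in $[-1,1]^k$. It is a product of $k$ one-dimensional densities. Each factor is bounded by $1/a_{j+1}$ and has Lipschitz constant at most $1/(a_{j+1}a_{j+2})$. Define

$$\sigma_j(t)=\int\theta_j(t-\tau_j(z))\,d\nu(z),\qquad t\in\mathbb R^k .$$

*Concentration.* Fix $t$ and $j\ge1$, and condition on the vectors of generations below $j$. Split the integral defining $\sigma_j(t)$ over the cubes $Q\in\mathcal D_j$. The term of $Q$ depends only on $U_Q$, so the terms are independent. Since $\tau_j-\ell$ is constant on $Z\cap Q$, (5.1) shows that each term lies in $[0,b_j]$.

The mean of $\theta_j(\,\cdot-a_jV_j)$ is $\theta_{j-1}$. So the sum has conditional mean $\sigma_{j-1}(t)$ and conditional variance at most $b_j\sigma_{j-1}(t)$. Bernstein's inequality bounds the conditional probability of a deviation larger than $\eta$ by

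$$2\exp\Big(-\frac{\eta^2}{2b_j(\sigma_{j-1}(t)+\eta/3)}\Big).$$

Taking $\eta=j^{-2}(1+\sigma_{j-1}(t))$, we get

$$\Pr\big\{|\sigma_j(t)-\sigma_{j-1}(t)|>j^{-2}(1+\sigma_{j-1}(t))\big\}\le2\exp\Big(-\frac{2^{j\alpha}}{3Mj^4}\Big).\tag{5.2}$$

All the $\sigma_j$ vanish outside one nonrandom ball, and $\sigma_j-\sigma_{j-1}$ has a nonrandom Lipschitz bound $2^{O(j^2)}$. Hence there is a nonrandom set of $2^{O(j^2)}$ points on which the maximum of $|\sigma_j-\sigma_{j-1}|$ is within $j^{-2}$ of its supremum. The bounds (5.2), summed over these points and over $j$, form a convergent series. By the Borel–Cantelli lemma, almost surely

$$\|\sigma_j-\sigma_{j-1}\|_\infty\le j^{-2}\big(2+\|\sigma_{j-1}\|_\infty\big)\qquad\text{for all large }j.\tag{5.3}$$

*Conclusion.* Fix an outcome satisfying (5.3). Since $\prod_j(1+j^{-2})<\infty$, the norms $\|\sigma_j\|_\infty$ are bounded. By (5.3) again, $\sigma_j$ converges uniformly to a continuous function $\sigma$. The measures with densities $\sigma_j$ converge weakly to $\tau_*\nu$, because $\tau_j\to\tau$ uniformly and the supports of $\theta_j$ shrink to the origin. So $\sigma$ is the density of $\tau_*\nu$, a nonzero measure carried by the compact set $\tau(Z)$. The nonempty open set $\{\sigma>0\}$ therefore lies in $\tau(Z)\subset\tau(S)$. □

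**Theorem 5.2 (MVP for arbitrary values).** *In the class $\mathcal S$ the following statements hold.*

$1^0$ *If $\mathcal H^1(E)=0$, the MVP holds.*

$2^0$ *If $\dim_HE>1$, or if $E$ has a connected subset with more than one point, the MVP fails.*

$3^0$ *If $\dim Y=3$, the MVP holds if and only if $E$ is totally disconnected.*

*Proof.* $1^0$. A d.c. function is Lipschitz on $\Gamma$, so all the sets in (3.1) are null. Apply Lemma 3.2.

$2^0$. In the first case Theorem 5.1 gives a $C^\infty$, hence d.c., function $\tau$ such that $\tau(E)$ contains an interval. In the second case a linear function does so. Apply Lemma 3.4.

$3^0$. Here $\Gamma$ is planar, so $E$ is closed. In view of $2^0$ and Theorem 3.5, it suffices to show that $\tau(E)$ is meagre when $E$ is totally disconnected and $\tau$ is d.c.

We may assume $\dim\Gamma=2$, since otherwise $E$ is finite. Cover the boundary of $\Gamma$ by finitely many compact arcs of graphs of finite convex functions. Then $\tau(E)$ is a finite union of sets $\psi(S)$, with $\psi$ d.c. on $\mathbb R$ and $S$ compact and nowhere dense.

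Let $S_0$ be the compact set of points of $S$ that have no neighbourhood on which $\psi$ is strictly monotone. Outside a countable set, $\psi$ is differentiable and its one-sided derivatives are continuous. So $\psi'=0$ on $S_0$, apart from countably many points. The compact set $\psi(S_0)$ is therefore null, and hence nowhere dense.

The rest of $S$ is covered by countably many compact intervals on which $\psi$ is a homeomorphism onto an interval. Its image is thus meagre as well. □

**Remark 5.3.** At Hausdorff dimension exactly one, both alternatives occur in $\mathcal S$. The MVP fails when $E$ is a circle, and it holds when $E$ is a Cantor subset of a circle with positive length. For closed $E$, the cases that dimension does not decide, in $\mathcal S$ or in $\mathcal U$, are governed by Theorem 3.5. For nonclosed $E$ we have proved sufficient conditions for validity and for failure, but no exact criterion.

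## 6 List of Abbreviations

MVP : Minty variational principle

VI : variational inequality

W-VI : the variational inequality (2.1)

IAR : increasing along rays

svf : set-valued function

d.c. : difference of convex functions

$\mathcal S$ : smooth families

$\mathcal U$ : smooth families with unique support points

## References

[1] D. Azagra and C. Mudarra, Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$, *Proc. Lond. Math. Soc.* 114 (2017) 133–158.

[2] G.P. Crespi, I. Ginchev and M. Rocca, Some remarks on the Minty vector variational principle, *J. Math. Anal. Appl.* 345 (2008) 165–175.

[3] G.P. Crespi, I. Ginchev and M. Rocca, Minty variational principle for set-valued variational inequalities, *Pac. J. Optim.* 6 (2010) 39–56.

[4] G.P. Crespi, A.H. Hamel and C. Schrage, A Minty variational principle for set optimization, *J. Math. Anal. Appl.* 423 (2015) 770–796.

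[5] G.P. Crespi, M. Rocca and C. Schrage, Variational inequalities characterizing weak minimality in set optimization, *J. Optim. Theory Appl.* 166 (2015) 804–824; numbering as in arXiv:1407.4292.

[6] G.P. Crespi and C. Schrage, Applying set optimization to weak efficiency, *Ann. Oper. Res.* 296 (2021) 765–801.

[7] J.M. Danskin, The theory of max-min, with applications, *SIAM J. Appl. Math.* 14 (1966) 641–664.

[8] F. Giannessi, On Minty variational principle, in *New Trends in Mathematical Programming*, Appl. Optim. 13, Kluwer, Boston, 1998, pp. 93–99.

[9] E.L. Grinberg, On the smoothness hypothesis in Sard's theorem, *Amer. Math. Monthly* 92 (1985) 733–734.

[10] P. Hartman, On functions representable as a difference of convex functions, *Pacific J. Math.* 9 (1959) 707–713.

[11] J. Ide, E. Köbis, D. Kuroiwa, A. Schöbel and C. Tammer, The relationship between multi-objective robustness concepts and set-valued optimization, *Fixed Point Theory Appl.* (2014), article 83.

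[12] T. Keleti, A. Máthé and O. Zindulka, Hausdorff dimension of metric spaces and Lipschitz maps onto cubes, *Int. Math. Res. Not.* (2014) 289–302.

[13] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, Cambridge, 1995.

[14] G.J. Minty, On the generalization of a direct method of the calculus of variations, *Bull. Amer. Math. Soc.* 73 (1967) 315–321.

[15] D. Pavlica and L. Zajíček, Morse–Sard theorem for d.c. functions and mappings on $\mathbb R^2$, *Indiana Univ. Math. J.* 55 (2006) 1195–1207.

[16] R.T. Rockafellar, Favorable classes of Lipschitz-continuous functions in subgradient optimization, in *Progress in Nondifferentiable Optimization*, E. Nurminski (ed.), IIASA, Laxenburg, 1982, pp. 125–143.

[17] A. Sard, The measure of the critical values of differentiable maps, *Bull. Amer. Math. Soc.* 48 (1942) 883–890.

[18] P. Shmerkin and V. Suomala, Spatially independent martingales, intersections, and applications, *Mem. Amer. Math. Soc.* 251 (2018), no. 1195.

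[19] H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.* 1 (1935) 514–517.

[20] X.M. Yang, X.Q. Yang and K.L. Teo, Some remarks on the Minty vector variational inequality, *J. Optim. Theory Appl.* 121 (2004) 193–201.

[21] L. Zajíček, On the differentiation of convex functions in finite and infinite dimensional spaces, *Czechoslovak Math. J.* 29 (1979) 340–348.
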